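\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathscr{R}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ob}{\mathcal{O}}

\begin{document}
\title[The worst-case number of impulses]{The Worst-Case Number of Impulses for Approximate Controllability of Neutral Heat Equations with Fading Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article asks how far the distributed control can be dispensed with in the results of Gupta and Dabas on impulsive neutral integro-differential equations. Consider the heat equation on an interval with memory kernel $g(t)\K$, where $\K$ is a bounded operator and $g\neq0$ is holomorphic and $O((1+|t|)^{-2})$ in a sector. We prove that, in the worst case over $\K$, approximate controllability requires exactly $L+1$ impulses acting on the whole state, where $L$ is the dimension of the span of $g,g',g'',\dots$. The upper bound holds for analytic resolvents in any Banach space. The lower bound is attained, for every $g$ and every choice of instants, by one integral operator with a real-analytic kernel. For this operator and $g(t)=t^{\gamma}e^{-\kappa t}$, $0<\gamma<1$, no finite number of impulses suffices, although one suffices without memory. Both bounds persist under integrably bounded continuous nonlinearities. We also construct a symmetric kernel for which no finite number suffices, and a local equation that needs exactly two impulses.
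\end{abstract}
\maketitle

\section{\textbf{Introduction}}

In a material with fading memory, the internal energy and the heat flux depend on the whole history of the temperature. An impulse can overwrite the present temperature, but it cannot overwrite that history. The models of Gurtin and Pipkin \cite{GP} and Nunziato \cite{Nu} lead to neutral integro-differential equations, whose linear theory was studied by Lunardi \cite{Lu}. Dos Santos, Henr\'iquez and Hern\'andez \cite{DHH} constructed an analytic resolvent for such equations with operator-valued kernels. Arora and Nandakumaran \cite{AN} used it to prove approximate controllability with a distributed control, and inclusions are treated in \cite{JAM}.

Gupta and Dabas \cite{GD} added impulses. On $J=[0,b]$, with instants $0<t_1<\dots<t_m<b$, they considered the following system in a Banach space $\X$:
\begin{equation}\label{P}
\begin{split}
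\frac{\mathrm d}{\mathrm dt}\Big[x(t)+\int_{-\infty}^t\G(t-s)x(s)\dd s\Big]
&=\A x(t)+\int_{-\infty}^t\N(t-s)x(s)\dd s\\
&\qquad+\mathrm Bu(t)+f(t,x_t),\qquad t\neq t_k,\\
x(t_k^+)-x(t_k)&=\mathrm D_kx(t_k)+\mathrm E_kv_k,\qquad k=1,\dots,m,\\
x_0&=\psi .
\end{split}
\end{equation}
Here $x_t=x(t+\cdot)$ is the history, $u$ and $v_k$ are the controls, and $\mathrm B,\mathrm D_k,\mathrm E_k$ are bounded. Their controllability theorem has three hypotheses: strict positivity of the Gramian (H1), compactness of the resolvent of $\A$ (H2), and an integrable bound on $f$ (H3). In their application, $\A=\partial_\zeta^2$ on $(0,\pi)$, the kernels have the time profiles $t^\gamma e^{-\kappa t}$ and $e^{-\mu t}$, and $\mathrm E_k=-\I$. Thus the impulses act on the whole state, yet positivity is deduced from $\mathrm B$ alone. Can one take $\mathrm B=0$, and how many impulses are then needed?

Earlier results suggest that very few should be. Without memory one impulse suffices, because an analytic semigroup has dense ranges. For $n$ heat equations coupled by constant matrices, Qin and Wang \cite{QW} showed under the Kalman condition that $n$ close impulses suffice. The closest work is that of Ma, Wang and Zhang \cite{MWZ}. They introduced the dual property, backward uniqueness at finitely many instants, for heat equations with a scalar memory kernel. It can fail at particular instants, but for an analytic kernel any single instant outside a countable set is enough \cite[Theorem 5.3 and Remark 5.4]{MWZ}. Their proof diagonalizes the equation, which the operator-valued kernels of \eqref{P} do not allow. To our knowledge, neither an upper bound on the number of impulses nor an example that defeats every choice of instants was known for such kernels.

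We call the impulses \emph{full} if every $\mathrm E_k$ has dense range. With $\mathrm B=0$, we prove the following.
\begin{enumerate}
\item[(a)] Assume the analyticity conditions (R1)--(R2) below. If $\G$ and $\N$ solve a common scalar differential equation of order $L$ with constant coefficients, then $L+1$ full impulses, equally spaced and close together, approximately control the linear system (Theorem \ref{upper}).
\item[(b)] For $\A=\partial_\zeta^2$ on $L^p(0,\pi)$, $2\le p<\infty$, there is an explicit integral operator $\K_*$ with the following property. Let $g$ be an admissible profile of order $L\le\infty$ (Definition \ref{profile}), and let $(\G,\N)$ be $(g\K_*,0)$ or $(0,g\K_*)$. Then $m\le L$ impulses never suffice, wherever they are placed (Theorem \ref{lower}).
\end{enumerate}
So the worst case is exactly $L+1$ for every admissible profile. For $t^\gamma e^{-\kappa t}$ it is $2$ at $\gamma=0$ and $3$ at $\gamma=1$, but it is infinite in the whole range $0<\gamma<1$ of \cite{GD}. The examples satisfy (H2) and the standing conditions (Cd1)--(Cd4) of \cite{AN,GD}, and their memory can be arbitrarily small.

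Our construction starts from a phenomenon described by Wang, Zhang and Zuazua \cite{WZZ} and extended to space-dependent kernels by Souza and Vanlaere \cite{SV}. A high mode leaves a trace in the memory that is only polynomially small, and this trace involves the derivatives of the kernel. We arrange the modes in trees and cancel each mode, at all the prescribed instants, by the traces of its descendants.

Section \ref{pre} contains the preliminaries. The linear system is treated in Section \ref{lin} and the semilinear one in Section \ref{semi}. Section \ref{app} gives the exact count for heat conduction, followed by a symmetric example and a local one.

\section{\textbf{Preliminaries}}\label{pre}

From now on $\mathrm B=0$, and we write $s_k=b-t_k$. Spaces are real and are complexified when necessary. The pairing $\langle\cdot,\cdot\rangle$ is bilinear and $*$ denotes the corresponding transpose. The constant $C$ may change from line to line.

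\subsection{Resolvent operator and mild solutions}
Let $\X_1$ be $D(\A)$ with the graph norm. For $\theta\in(\pi/2,\pi)$ put $\Lambda=\{z\ne0:|\arg z|\le\theta\}$, and let $\Gamma_r$ be the boundary of $\Lambda\cap\{|z|\ge r\}$, oriented upwards. We assume that for some $\theta$:
\begin{enumerate}
\item[(R1)] $\A$ is closed and densely defined, and $\|(z-\A)^{-1}\|\le C/|z|$ on $\Lambda$.
\item[(R2)] $\G:[0,\infty)\to\mathcal L(\X)$ and $\N:[0,\infty)\to\mathcal L(\X_1;\X)$ are bounded and continuous. Their Laplace transforms extend holomorphically to a neighbourhood of $\Lambda$, and $\|\widehat\G(z)\|+\|\widehat\N(z)\|\le C/|z|$ on $\Lambda$.
\end{enumerate}

We use the standard inversion formula. If $H$ is holomorphic and $O(|z|^{-a})$ on $\Lambda\cap\{|z|\ge r\}$, with $a\ge1$, then $\frac1{2\pi i}\int_{\Gamma_r}e^{zt}H(z)\dd z$ is holomorphic in $\Sigma=\{t\neq0:|\arg t|<\theta-\pi/2\}$. It is $O(t^{a-1}e^{Ct})$ for $t>0$, and its Laplace transform is $H$.

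Put $\mathcal M(z)=\widehat\N(z)-z\widehat\G(z)$. For large $z\in\Lambda$, a Neumann series gives
\begin{equation}\label{F}
F(z):=(z-\A-\mathcal M(z))^{-1}=(z-\A)^{-1}\big(\I+O(|z|^{-1})\big),
\end{equation}
with the error measured in $\mathcal L(\X)$. Let $\Gamma=\Gamma_r$ with $r$ large. The resolvent operator is
\begin{equation}\label{R}
\R(t)=\frac1{2\pi i}\int_\Gamma e^{zt}F(z)\dd z\quad(t>0),\qquad\R(0)=\I .
\end{equation}
Under (Cd1)--(Cd4) this is the resolvent used in \cite{DHH,AN,GD}; see \cite[Theorem 2.4]{AN}. It is holomorphic from $\Sigma$ to $\mathcal L(\X;\X_1)$. It is strongly continuous at $0$, since \eqref{F} gives $\|\R(t)-e^{t\A}\|=O(t)$.

As in \cite{GD}, set $f_1(t)=-\int_{-\infty}^0\G(t-s)\psi(s)\dd s$ and $f_2(t)=\int_{-\infty}^0\N(t-s)\psi(s)\dd s$. We only consider histories with $f_1'+f_2\in L^1(J;\X)$. Let $\mathcal{PC}(J;\X)$ be the space of left-continuous functions that are continuous except for jumps at the $t_k$, with the supremum norm.

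\begin{definition}
A \emph{mild solution} of \eqref{P} is a function $x\in\mathcal{PC}(J;\X)$, extended by $\psi$ to $t<0$, such that
\begin{equation}\label{mild}
\begin{split}
x(t)={}&\R(t)\psi(0)+\int_0^t\R(t-s)\big[f(s,x_s)+f_1'(s)+f_2(s)\big]\dd s\\
&+\sum_{t_k<t}\R(t-t_k)\big[\mathrm D_kx(t_k)+\mathrm E_kv_k\big].
\end{split}
\end{equation}
The system is \emph{approximately controllable} if, for each history, the final values $x(b)$ of mild solutions are dense in $\X$ as the $v_k$ vary. The \emph{linear system} is the case $f=0$.
\end{definition}

\begin{rem}\label{restart}
Formula \eqref{mild} is what the Laplace transform of \eqref{P} gives, because a jump $\xi$ at $t_k$ contributes $e^{-zt_k}F(z)\xi$. The formula in \cite{GD} is different: it restarts the resolvent from $x(t_k^+)$, and so discards the memory accumulated on $[0,t_k]$. With that formula the controls enter the linear final state only through $\R(s_m)x(t_m^+)$. Our negative results therefore hold for both formulas. Our positive results concern \eqref{mild}.
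\end{rem}

\begin{lem}\label{infinite}
If $S\subset(0,\infty)$ is bounded and infinite, then the spaces $\R(s)\X$, $s\in S$, span a dense subspace of $\X$.
\end{lem}

\begin{proof}
Let $\varphi\in\X^*$ annihilate these spaces, and let $v\in\X$. The zeros of $t\mapsto\langle\R(t)v,\varphi\rangle$ accumulate at $0$ or at a positive point. In the second case the function vanishes identically, by analyticity. In both cases $\langle v,\varphi\rangle=0$, by continuity at $0$.
\end{proof}

\begin{lem}\label{criterion}
If the linear system is approximately controllable, then
\begin{equation}\label{dense}
\R(s_1)\X+\dots+\R(s_m)\X\quad\text{is dense in }\X .
\end{equation}
For full impulses the converse holds, whatever the operators $\mathrm D_k$ are.
\end{lem}

\begin{proof}
Up to a fixed vector, $x(b)=\sum_k\R(s_k)\xi_k$, where $\xi_k$ is the jump at $t_k$. Moreover $\xi_k-\mathrm E_kv_k$ is a continuous affine function of $\xi_1,\dots,\xi_{k-1}$. Hence $(\xi_k)$ is the image of $(\mathrm E_kv_k)$ under an affine homeomorphism of $\X^m$. For full impulses the attainable jumps are therefore dense in $\X^m$.
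\end{proof}

\subsection{Memory profiles}
\begin{definition}\label{profile}
An \emph{admissible profile} is a continuous function $g:[0,\infty)\to\mathbb R$, $g\not\equiv0$, that extends holomorphically to a sector $|\arg t|<\delta$ with $|g(t)|\le C(1+|t|)^{-2}$. Its \emph{order} is
\[
L(g)=\dim\operatorname{span}\{g,g',g'',\dots\}\in\{1,2,\dots,\infty\},
\]
where the derivatives are taken on $(0,\infty)$.
\end{definition}

Rotating the ray of integration shows that $|\widehat g(z)|\le C/(1+|z|)$ on $\Lambda$, for $\theta$ close to $\pi/2$. The order is finite exactly when $\widehat g$ is rational. It then equals the number of poles counted with multiplicity, that is, the number of relaxation modes, and all poles have negative real part. For $\gamma\ge0$ and $\kappa>0$ the profile $t^\gamma e^{-\kappa t}$ is admissible. Its order is $\gamma+1$ if $\gamma$ is an integer, and infinite otherwise.

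The next two lemmas will let us treat every choice of instants, including resonant ones.

\begin{lem}\label{translates}
Let $g$ be admissible with $L(g)=\infty$, let $\tilde g$ be $g$ or $-g'$, and let $s_1,\dots,s_m>0$ be distinct. Then the vectors $(\tilde g^{(j)}(s_k))_{k=1}^m$, $j\ge0$, span $\mathbb R^m$.
\end{lem}

\begin{proof}
Otherwise analyticity gives $\sum_k\alpha_k\tilde g(t+s_k)=0$ for all $t>0$, with some $\alpha\ne0$. Since $g(t)\to0$ as $t\to\infty$, the same relation holds for $g$. Solving for the smallest shift that occurs, we get
\[
g(t)=\sum_k\alpha_k'\,g(t+h_k),\qquad h_k>0,
\]
throughout the sector. For any $t\in\mathbb C$, $O(1+|t|)$ iterations of the right side bring all arguments into the sector. So $g$ extends to an entire function of exponential type.

By P\'olya's representation \cite[Section 5.3]{Bo}, $\widehat g$ is holomorphic near $\infty$ and $g(t)=\frac1{2\pi i}\oint e^{zt}\widehat g(z)\dd z$ over a large circle. Put $E(z)=1-\sum_k\alpha'_ke^{h_kz}\not\equiv0$. Then $\oint e^{zt}E(z)\widehat g(z)\dd z=0$ for all $t$, so the Laurent series of $E\widehat g$ has no negative powers. Hence $\widehat g$ is meromorphic on the Riemann sphere. It is therefore rational, which contradicts $L(g)=\infty$.
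\end{proof}

\begin{lem}\label{determinant}
Let $\beta$ be a nonconstant rational function, and let $z_1,\dots,z_m$ be distinct holomorphic functions on a disc in $\mathbb C\setminus\{0\}$ with $\beta(z_j(\lambda))=1/\lambda$. If $s_1,\dots,s_m$ are distinct real numbers, then $\det[e^{s_kz_j(\lambda)}]_{j,k=1}^m\not\equiv0$.
\end{lem}

\begin{proof}
The determinant is $\sum_\iota\pm e^{\phi_\iota}$, where $\iota$ runs over the permutations and $\phi_\iota=\sum_ks_kz_{\iota(k)}$. No difference $z_i-z_j$ with $i\neq j$ is constant, because $\beta$ is not periodic. So there are $\lambda_0$ and $\omega\in\mathbb C$ for which the numbers $\operatorname{Re}(\omega z_j'(\lambda_0))$ are distinct. By the strict rearrangement inequality, exactly one permutation $\iota_0$ maximizes $\operatorname{Re}(\omega\phi_\iota'(\lambda_0))$. Thus $\phi_\iota-\phi_{\iota_0}$ is nonconstant for $\iota\ne\iota_0$.

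Group the terms whose exponents differ by constants. The term of $\iota_0$ stays alone, so it suffices to recall a classical fact: exponentials of algebraic functions with pairwise nonconstant differences are linearly independent over the algebraic functions. Indeed, take a shortest relation $\sum a_ie^{\phi_i}=0$, divide it by $a_0e^{\phi_0}$ and differentiate. The resulting shorter relation must be trivial, so $\mathrm da/a=\mathrm d(\phi_0-\phi_1)$ with $a=a_1/a_0$. On a compact Riemann surface carrying these functions, the left side has only simple poles, whereas the right side has a multiple pole. This is impossible.
\end{proof}

\section{\textbf{Controllability of the linear system}}\label{lin}

\subsection{The upper bound}
\begin{thm}\label{upper}
Assume \textnormal{(R1)--(R2)}. Suppose that $q(\frac{\mathrm d}{\mathrm dt})\G=0$ and $q(\frac{\mathrm d}{\mathrm dt})\N=0$ on $(0,\infty)$, where $q$ is a monic real polynomial of degree $L\ge1$. Then the space
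\begin{equation}\label{sum}
\R(s)\X+\R(s+h_1)\X+\dots+\R(s+h_L)\X
\end{equation}
is dense in $\X$ for every $s>0$, and contains $\R(t)\X$ for all $t\ge s$, in each of the following cases:
\begin{enumerate}
\item[(i)] $h_k=kh$ with $0<h<h_0$, where $h_0>0$ depends only on $\A,\G,\N,q$;
\item[(ii)] $\A$ has compact resolvent, each $\N(t):\X_1\to\X$ is compact, and $(h_1,\dots,h_L)\in(0,\infty)^L$ lies outside a certain null set.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Step 1: An addition formula.} We have $\mathcal M=\mathcal P/q$, where $\mathcal P$ is a polynomial of degree at most $L$ with coefficients in $\mathcal L(\X_1;\X)$. The quotient $(\mathcal P(z)q(w)-\mathcal P(w)q(z))/(w-z)$ is a polynomial of degree less than $L$ in each variable. Write it as $\sum_{i,j=1}^Lz^{L-i}\mathrm M_{ij}w^{L-j}$. The resolvent identity gives
\begin{equation}\label{double}
\frac{F(z)-F(w)}{w-z}=F(z)F(w)+\sum_{i,j=1}^L\frac{z^{L-i}}{q(z)}F(z)\,\mathrm M_{ij}\,\frac{w^{L-j}}{q(w)}F(w).
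\end{equation}
Define
\[
\R_j(t)=\frac1{2\pi i}\int_\Gamma e^{zt}\frac{z^{L-j}}{q(z)}F(z)\dd z\in\mathcal L(\X;\X_1),\qquad
\mathrm Q_j(s)=\sum_{i=1}^L\R_i(s)\mathrm M_{ij}.
\]
The left side of \eqref{double} is the Laplace transform of $\R(s+t)$ in both variables. By uniqueness of the transform,
\begin{equation}\label{addition}
\R(s+t)=\R(s)\R(t)+\sum_{j=1}^L\mathrm Q_j(s)\R_j(t),\qquad s,t>0 .
\end{equation}
Hence $\mathbb Y_s=\R(s)\X+\sum_j\mathrm Q_j(s)\X_1$ contains $\R(t)\X$ for all $t\ge s$. It is dense by Lemma \ref{infinite}. Again by \eqref{addition}, the space \eqref{sum} equals $\mathbb Y_s$ whenever the operator matrix
\[
\mathrm W(h_1,\dots,h_L)=[\R_j(h_k)]_{j,k=1}^L:\X^L\to\X_1^L
\]
is onto. We show that it is invertible in both cases.

\textbf{Step 2: Rescaling.} For small $h$, substitute $z=w/h$ with $w\in\Gamma_1$. By \eqref{F}, uniformly on $\Gamma_1$,
\[
h^{-1}F(w/h)=(w-h\A)^{-1}(\I+O(h)),\qquad
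h^{-j}\frac{(w/h)^{L-j}}{q(w/h)}=w^{-j}(1+O(h)).
\]
Also $(\I-h\A)(w-h\A)^{-1}$ is uniformly bounded there, by (R1). Therefore, in $\mathcal L(\X)$,
\begin{equation}\label{scaled}
\begin{gathered}
h^{-j}(\I-h\A)\R_j(kh)=\Phi_{jk}(h\A)+O(h),\\
\Phi_{jk}(a)=(1-a)\int_0^k\frac{\sigma^{j-1}}{(j-1)!}e^{(k-\sigma)a}\dd\sigma .
\end{gathered}
\end{equation}

\textbf{Step 3: Proof of (i).} We claim that the matrix $\Phi(a)$ is invertible if $\operatorname{Re}a<0$ or $|a|<1$. Otherwise there is a polynomial $P\ne0$ of degree less than $L$ such that the solution of $y'=ay+P$, $y(0)=0$, vanishes at $0,1,\dots,L$. If $a=0$, then $y$ is a polynomial of degree at most $L$, so $y=0$. If $a\ne0$, then $y=ce^{at}+P_1$ with $\deg P_1<L$. The $L$-th finite difference gives $c(e^a-1)^L=0$, and again $y=0$. In both cases $P=0$, which proves the claim.

Integration by parts gives $\Phi_{jk}(a)=k^{j-1}/(j-1)!+O(1/|a|)$ in closed subsectors of $\operatorname{Re}a<0$. The limit is a Vandermonde matrix with rescaled rows, so it is invertible. Thus $\Psi=\Phi^{-1}$ satisfies $\Psi(a)=\Psi(\infty)+O(1/|a|)$ in these sectors. The holomorphic functional calculus is multiplicative \cite[Chapter 2]{Ha}, so $\Phi(h\A)$ has the inverse
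\[
\Psi(\infty)+\frac1{2\pi i}\int_{\Gamma_{1/2}}\big(\Psi(a)-\Psi(\infty)\big)(a-h\A)^{-1}\dd a .
\]
By (R1) this inverse is bounded independently of $h$. Now \eqref{scaled} shows that $\mathrm W(h,2h,\dots,Lh)$ is invertible for small $h$.

\textbf{Step 4: Proof of (ii).} Under the additional assumptions,
\[
F(z)-(\I-\A)^{-1}=F(z)\big(1-z+\mathcal M(z)\big)(\I-\A)^{-1}
\]
is compact from $\X$ to $\X_1$. Hence $\mathrm W$ is a compact perturbation of $[\eta_j(h_k)(\I-\A)^{-1}]$, where $\widehat{\eta_j}=z^{L-j}/q$. The entire functions $\eta_j$ are linearly independent, so $\det[\eta_j(h_k)]\not\equiv0$. The set where this determinant is nonzero is therefore open, dense and connected in $\Sigma^L$.

On this set $\mathrm W$ is a holomorphic family of Fredholm operators of index zero. By Step 3 and continuity, it is invertible somewhere. Locally, a Schur complement expresses non-invertibility as the vanishing of one holomorphic determinant. By connectedness, none of these determinants vanishes identically. Their real zeros form a null set.
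\end{proof}

\subsection{The lower bound}\label{lowersub}
In this subsection $\X=L^p(0,\pi)$ with $2\le p<\infty$, and $\A=\partial_\zeta^2$ with Dirichlet conditions. Put $e_n(\zeta)=\sqrt{2/\pi}\sin n\zeta$. We call
\[
c_j(n)=2^j(2n+1),\qquad j=1,2,\dots,
\]
the \emph{children} of $n\ge1$. Every integer has at most one parent, odd integers have none, and every child of $n$ exceeds $4n$. We write $d\succ n$ if $d$ is a descendant of $n$, and $d\succeq n$ if $d=n$ is also allowed. Define
\begin{equation}\label{K}
\K_*v=\sum_{n\ge1}\sum_{j\ge1}e^{-c_j(n)}\langle v,e_n\rangle\,e_{c_j(n)} .
\end{equation}
This is an integral operator with a real-analytic kernel, and it maps $\X$ boundedly into every $D(\A^l)$. For an admissible $g$ we consider
\begin{equation}\label{forms}
(\G,\N)=(g\K_*,0)\qquad\text{or}\qquad(\G,\N)=(0,g\K_*).
\end{equation}
Then $\mathcal M(z)=\beta(z)\K_*$, with $\beta=-z\widehat g$ or $\beta=\widehat g$ respectively. The bound on $\widehat g$ gives (R2). It also gives (Cd1)--(Cd4) of \cite{AN}, with exponent $1$ and core $D(\A^2)$.

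\begin{thm}\label{lower}
Let $g$ be admissible, and let the kernels be as in \eqref{forms}. If $m\le L(g)$ and $s_1,\dots,s_m>0$ are distinct, then
\[
\ker\R(s_1)^*\cap\dots\cap\ker\R(s_m)^*
\]
contains an infinite-dimensional space of smooth functions. In particular \eqref{dense} fails.
\end{thm}

The resolvents on $L^p$ and $L^2$ agree on $L^p$, and $L^2\subset\X^*$. We may therefore work in $L^2$. Put $\tau=\min_ks_k$ and
\[
\Ob_d\varphi=\big(\langle\R(s_k)e_d,\varphi\rangle\big)_{k=1}^m\in\mathbb R^m,\qquad
Y_d(z)=\langle F(z)e_d,\varphi\rangle .
\]
Then $|\Ob_d\varphi|\le C\|\varphi\|$ uniformly in $d$, and we must solve $\Ob_d\varphi=0$ for all $d$. The identity $F(z)(z-\A-\beta\K_*)e_d=e_d$ reads
\begin{equation}\label{modes}
(z+d^2)Y_d=\langle e_d,\varphi\rangle+\beta\sum_{j\ge1}e^{-c_j(d)}Y_{c_j(d)} .
\end{equation}
By the Neumann series, $F(z)e_d$ lies in the closed span of $\{e_n:n\succeq d\}$. Hence
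\begin{equation}\label{triangular}
Y_d=0\ \text{ and }\ \Ob_d\varphi=0\qquad\text{if }\langle e_n,\varphi\rangle=0\text{ for all }n\succeq d .
\end{equation}

The key lemma says that the descendants of a high mode can prescribe its $m$ observed values, at a cost far smaller than $e^{\tau n^2}$. Its constants depend on $g$ and on the $s_k$, but not on $n$ or $d$.

\begin{lem}\label{corrector}
Under the hypotheses of Theorem \ref{lower}, for all large $n$ there is a linear map $T_n:\mathbb R^m\to\operatorname{span}\{e_d:d\succ n,\ d\le Cn\}$ such that
\begin{equation}\label{corr}
\|T_n\xi\|\le e^{Cn}|\xi|,\qquad
|\Ob_dT_n\xi-\delta_{dn}\xi|\le e^{Cn-\tau d^2}|\xi|\quad\text{for all }d\succeq n .
\end{equation}
\end{lem}

\begin{proof}
\textbf{Step 1: A family of finite sums.} We shall choose integers $r,\ell\ge1$ independently of $n$. Define a chain by $n_0=n$ and $n_{i+1}=c_{\ell+1}(n_i)$. Call $d_{ij}=c_j(n_i)$, for $0\le i<r$ and $1\le j\le\ell$, the \emph{leaves}. The leaves and $n_0,\dots,n_r$ are distinct integers, and each is an affine function of $n$.

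Let $P=(P_0,\dots,P_{r-1})$ be real polynomials of degree less than $\ell$, and let $|P|$ be the norm of their coefficients. Take the partial fraction expansion
\[
U_i(z):=\frac{P_i(z)}{\prod_{j=1}^\ell(1+z/d_{ij}^2)}=\sum_{j=1}^\ell\frac{a_{ij}}{z+d_{ij}^2}.
\]
Distinct squares differ by at least $1$, so $|a_{ij}|\le n^C|P|$. Put $w_0=1$, $w_{i+1}=n_i^2e^{n_{i+1}}w_i$ and
\[
\varphi[P]=\sum_{i=0}^{r-1}\sum_{j=1}^\ell n_i^2\,w_i\,e^{d_{ij}}a_{ij}\,e_{d_{ij}} .
\]
Then $\|\varphi[P]\|\le e^{Cn}|P|$.

Apply \eqref{modes} and \eqref{triangular} to $\varphi=\varphi[P]$. At a leaf $d$ we have $Y_d=\langle e_d,\varphi\rangle/(z+d^2)$, and so
\begin{equation}\label{leaf}
|\Ob_d\varphi[P]|\le e^{Cn-\tau d^2}|P| .
\end{equation}
Along the chain we have $Y_{n_i}=w_iZ_i$, where
\begin{equation}\label{Z}
Z_r=0,\qquad Z_i=\frac{\beta}{1+z/n_i^2}\,(Z_{i+1}+U_i).
\end{equation}
For every other $d\succeq n$, $Y_d=0$. We shall put $T_n\xi=\varphi[P]$, with $P$ linear in $\xi$ and $|P|\le n^C|\xi|$. Then \eqref{corr} only remains to be checked at $n_0,\dots,n_{r-1}$.

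\textbf{Step 2: Infinite order.} Suppose that $L(g)=\infty$. Let $\tilde g(t)=\frac1{2\pi i}\int_\Gamma e^{zt}\beta(z)\dd z$, which is $-g'$ or $g$. Take $r=1$. By Lemma \ref{translates}, choose $\ell$ so that the map
\[
P_0\longmapsto\big((P_0(\tfrac{\mathrm d}{\mathrm dt})\tilde g)(s_k)\big)_{k=1}^m
\]
is onto $\mathbb R^m$. On $\Gamma$ we have $|1+z/d^2|\ge\sin\theta$ for every $d$. By \eqref{Z} and dominated convergence, the maps $P_0\mapsto\Ob_n\varphi[P_0]$ converge to the displayed map as $n\to\infty$. For large $n$ they therefore have uniformly bounded right inverses. This gives $\Ob_nT_n\xi=\xi$ and settles the case.

\textbf{Step 3: Finite order, reduction to a matrix problem.} Suppose now that $m\le L=L(g)<\infty$. In both cases of \eqref{forms}, $\beta=q_0/q$ with coprime real polynomials and $\deg q_0\le\deg q=L$, because $0$ is not a pole of $\widehat g$. Take $\ell=L$. Fix a circle centred at $0$ that encloses the zeros of $q$, and integrate over it to define
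\[
\mathcal IZ=\Big(\frac1{2\pi i}\oint e^{s_kz}Z(z)\dd z\Big)_{k=1}^m .
\]
The rational function $Z_i$ vanishes at infinity. For large $n$, its poles outside the circle are simple and lie at boundedly many points $-d^2$ with $d\ge n_i$. The residues there are at most $n^C|P|$ in modulus. By the residue theorem,
\[
|\Ob_{n_i}\varphi[P]-w_i\,\mathcal IZ_i|\le e^{Cn-\tau n_i^2}|P| .
\]
Since $w_0=1$, it suffices to find $r$ such that, for all large $n$ and all $\xi$, the system
\begin{equation}\label{system}
\mathcal T_r(n)P:=(\mathcal IZ_0,\mathcal IZ_1,\dots,\mathcal IZ_{r-1})=(\xi,0,\dots,0)
\end{equation}
has a solution that is linear in $\xi$ and satisfies $|P|\le n^C|\xi|$.

\textbf{Step 4: Stabilization of the ranks.} We adapt the block Toeplitz rank test of Sain and Massey \cite{SM} for the invertibility of linear systems. The entries of the $rm\times rL$ matrix $\mathcal T_r(n)$ are holomorphic functions of $1/n$ near $0$. So its rank has a constant value $rm-\sigma_r$ for large $n$, and this value is at least the rank of the limit $\mathcal T_r(\infty)$. Put $\sigma_0=0$.

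The last $r-1$ blocks of $\mathcal T_r(n)P$ are exactly $\mathcal T_{r-1}(n_1)(P_1,\dots,P_{r-1})$. Thus, for large $n$, the vectors $\xi$ for which \eqref{system} is solvable form a space of dimension
\[
\operatorname{rank}\mathcal T_r(n)-\operatorname{rank}\mathcal T_{r-1}(n_1)=m-(\sigma_r-\sigma_{r-1}).
\]
In particular $(\sigma_r)$ is nondecreasing. We show in Step 5 that it is bounded. Then $\sigma_r=\sigma_{r-1}$ for some $r$, and \eqref{system} is solvable for every $\xi$.

For this $r$, choose a minor of $\mathcal T_r$ of maximal size that is not identically zero. It is holomorphic in $1/n$, so its modulus is at least $n^{-C}$ for large $n$. Cramer's rule on its rows and columns gives the required solution.

\textbf{Step 5: Boundedness of $(\sigma_r)$.} At $n=\infty$, \eqref{Z} becomes $Z_i=\sum_{j=i}^{r-1}\beta^{\,j-i+1}P_j$. For small $\lambda$ and polynomials $Q$ of degree less than $L$, put
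\[
\Theta(\lambda)Q=\sum_{j\ge0}\lambda^j\,\mathcal I(\beta^{j+1}Q)=\mathcal I\Big(\frac{q_0Q}{q-\lambda q_0}\Big).
\]
Identify $P$ with $\sum_iP_i\lambda^{r-1-i}$, and treat the output in the same way. Then $\mathcal T_r(\infty)$ is multiplication by the $m\times L$ matrix $\Theta(\lambda)$ modulo $\lambda^r$.

For small $\lambda\ne0$, the polynomial $q-\lambda q_0$ has $L$ zeros $z_j(\lambda)$ inside the circle. They are simple, because $\beta$ has finitely many critical values, and $q_0(z_j)\ne0$ by coprimality. By residues,
\[
\Theta(\lambda)Q=\sum_{j=1}^L\frac{q_0(z_j)Q(z_j)}{(q-\lambda q_0)'(z_j)}\,\big(e^{s_kz_j}\big)_{k=1}^m .
\]
The $L$ values $Q(z_j)$ are arbitrary, and $m\le L$. By Lemma \ref{determinant}, some $m\times m$ minor of $\Theta$ is therefore not identically zero. Let $\varrho$ be its order of vanishing at $0$. By the adjugate formula, the range of $\mathcal T_r(\infty)$ contains all multiples of $\lambda^\varrho$. Hence $\sigma_r\le m\varrho$ for every $r$.
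\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $n_*$ be a large odd integer, and put $\mathcal D=\{d:d\succeq n_*\}$. We look for
\begin{equation}\label{phi}
\varphi=e_{n_*}+\sum_{n\in\mathcal D}T_n\xi_n,\qquad
\|\xi\|_{\mathcal D}:=\sup_{n\in\mathcal D}e^{\tau n^2/2}|\xi_n|<\infty .
\end{equation}
By Lemma \ref{corrector}, the series converges in $C^\infty[0,\pi]$. Since $n_*$ has no parent, an integer $d\notin\mathcal D$ has no descendant in $\mathcal D$. For such $d$, \eqref{triangular} gives $\Ob_d\varphi=0$. For $d\in\mathcal D$,
\[
\Ob_d\varphi=\Ob_de_{n_*}+\xi_d+(\mathcal E\xi)_d,\qquad
(\mathcal E\xi)_d=\sum_{n\in\mathcal D}(\Ob_dT_n-\delta_{dn})\xi_n .
\]
By \eqref{triangular}, only the indices with $d\succeq n$ or $n\succ d$ contribute to the last sum. There are at most $d$ of the first kind, and those of the second kind exceed $4d$. So \eqref{corr} gives
\[
|(\mathcal E\xi)_d|\le\Big(d\,e^{Cd-\tau d^2}+C\sum_{n>4d}e^{Cn-\tau n^2/2}\Big)\|\xi\|_{\mathcal D}
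\le\tfrac12e^{-\tau d^2/2}\|\xi\|_{\mathcal D}
\]
for all $d\in\mathcal D$, once $n_*$ is large enough. Thus $\I+\mathcal E$ is invertible on the Banach space defined by $\|\cdot\|_{\mathcal D}$.

The sequence $(\Ob_de_{n_*})_{d\in\mathcal D}$ is supported at $d=n_*$, so it lies in this space. Taking $\xi=-(\I+\mathcal E)^{-1}(\Ob_de_{n_*})_d$, we get $\Ob_d\varphi=0$ for all $d$. This means that $\R(s_k)^*\varphi=0$ for all $k$. Finally, $n_*$ is the only odd frequency in \eqref{phi}. Different values of $n_*$ therefore give linearly independent functions.
\end{proof}

\section{\textbf{Approximate controllability of semilinear systems}}\label{semi}

We keep two hypotheses of \cite{GD}. The second is stated in the form in which it is used, so no axioms on the phase space are needed.
\begin{enumerate}
\item[(H2)] $\A$ has compact resolvent.
\item[(H3)] For each history $\psi$, the map $\mathcal F:x\mapsto f(\cdot,x_\cdot)$ is continuous from $\{x\in\mathcal{PC}(J;\X):x(0)=\psi(0)\}$ to $L^1(J;\X)$. There is $\chi\in L^1(J)$ with $\|(\mathcal Fx)(t)\|\le\chi(t)$ almost everywhere, for all such $x$.
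\end{enumerate}
The passage from the linear to the semilinear system is a standard invariance argument; compare Seidman \cite{Se}. We include it because the solution formula differs from that of \cite{GD}.

\begin{thm}\label{semilinear}
Assume \textnormal{(R1)}, \textnormal{(R2)} and \textnormal{(H3)}. If \eqref{dense} fails, then \eqref{P} is not approximately controllable. If \eqref{dense} and \textnormal{(H2)} hold and the impulses are full, then \eqref{P} is approximately controllable.
\end{thm}

\begin{proof}
If \eqref{dense} fails, take $\varphi\ne0$ with $\R(s_k)^*\varphi=0$ for all $k$. By \eqref{mild} and (H3), $\langle x(b),\varphi\rangle$ is bounded independently of the controls. So the final values are not dense.

For the second assertion, let $x^v$ solve the linear system with history $\psi$ and controls $v=(v_k)$. Let $\mathcal G\rho$ solve the linear system with zero history, zero controls and forcing $\rho\in L^1(J;\X)$. Then \eqref{mild} reads $x=x^v+\mathcal G\mathcal Fx$.

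The family $\R(t)$ is bounded on $J$, and it is compact and norm continuous for $t>0$. By the Arzel\`a--Ascoli theorem, the convolutions $\R*\rho$ with $\|\rho(t)\|\le\chi(t)$ form a relatively compact subset of $C(J;\X)$; compare \cite[Lemma 2.11]{AN}. Since $\mathcal G\rho$ is a bounded linear function of $\R*\rho$, the closed convex hull $\mathcal C$ of these $\mathcal G\rho$ is compact in $\mathcal{PC}(J;\X)$.

Fix a target $x_b$ and $\epsilon>0$. By Lemma \ref{criterion}, finitely many balls of radius $\epsilon$ with centres of the form $x^v(b)$ cover the compact set $\{x_b-y(b):y\in\mathcal C\}$. The map $v\mapsto x^v$ is affine. A partition of unity therefore gives a continuous map $y\mapsto v(y)$ with
\[
\|x^{v(y)}(b)+y(b)-x_b\|<\epsilon,\qquad y\in\mathcal C .
\]
By Schauder's theorem, $y\mapsto\mathcal G\mathcal F(x^{v(y)}+y)$ has a fixed point $y\in\mathcal C$. Then $x^{v(y)}+y$ is a mild solution that ends within $\epsilon$ of $x_b$.
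\end{proof}

\section{\textbf{Application}}\label{app}

We return to heat conduction, with $\X$ and $\A$ as in Subsection \ref{lowersub}. The nonlinearity $f$ satisfies (H3), and the bounded operators $\mathrm D_k$ are arbitrary.

\subsection{The exact number of impulses}
Let $g$ be admissible and $\K\in\mathcal L(\X)$. Consider the following equation, with Dirichlet conditions and the jumps of \eqref{P}:
\begin{equation}\label{heat}
\frac{\partial}{\partial t}\Big[x(t,\zeta)+\int_{-\infty}^tg(t-s)(\K x(s))(\zeta)\dd s\Big]
=\frac{\partial^2x}{\partial\zeta^2}(t,\zeta)+f(t,x_t)(\zeta).
\end{equation}
Let $\nu(g)$ be the least $m$ such that, for every $\K$, some $m$ instants in $(0,b)$ make \eqref{heat} approximately controllable by full impulses. Put $\nu(g)=\infty$ if there is no such $m$.

\begin{thm}\label{count}
For every admissible profile,
\[
\nu(g)=L(g)+1 .
\]
More precisely, if $L(g)<\infty$, then for each $\K$ almost every choice of $L(g)+1$ instants gives approximate controllability by full impulses. For $\K=\K_*$, no choice of $m\le L(g)$ instants and of operators $\mathrm E_k$ gives approximate controllability. The same statements hold for $\G=0$ and $\N=g\K$.
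\end{thm}

\begin{proof}
The first assertion follows from Theorem \ref{upper}(ii) with $s=s_m$, since $\K$ is compact from $\X_1$ to $\X$. The second follows from Theorem \ref{lower}. In both cases Theorem \ref{semilinear} completes the argument.
\end{proof}

For $\kappa>0$ and $\gamma\ge0$ we obtain
\[
\nu\big(t^\gamma e^{-\kappa t}\big)=
\begin{cases}\gamma+2,&\gamma=0,1,2,\dots,\\ \infty,&\text{otherwise.}\end{cases}
\]

\begin{rem}
Take $\G(t)=\varepsilon t^\gamma e^{-\kappa t}\K_*$ and $\N=0$, with $0<\gamma<1$ and any $\varepsilon\neq0$. Every distributed control operator with dense range makes the Gramian of \cite{GD} strictly positive, by Lemma \ref{infinite}. With $\mathrm B=0$, that Gramian has an infinite-dimensional kernel for all $m$, $t_k$, $\mathrm D_k$ and $\mathrm E_k$, by Theorem \ref{lower} and Remark \ref{restart}. So, under the standing conditions of \cite{GD}, no assumption on the impulses alone can replace (H1).

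The coupling of the modes is essential here. For scalar kernels, as in the application of \cite{GD}, $\R(t)e_n$ is an analytic multiple of $e_n$ that is not identically zero. One full impulse then suffices outside a countable set of instants, by the argument of \cite{MWZ}.
\end{rem}

\subsection{A symmetric kernel}
The operator $\K_*$ is not symmetric. The next result shows that symmetry of the memory does not remove the obstruction, if kernels that are not of product form are allowed.

\begin{thm}\label{symmetric}
For every sufficiently small $\varepsilon>0$ there are real symmetric integral operators $\N(t)$, with smooth kernels and $\|\N(t)\|_{\mathcal L(\X)}\le C\varepsilon e^{-t/8}$, that have the following properties. With $\G=0$, conditions \textnormal{(R1)--(R2)} and \textnormal{(Cd1)--(Cd4)} hold. The resolvent is self-adjoint and nonnegative on $L^2(0,\pi)$. For every finite set of positive times $s_k$, the space $\bigcap_k\ker\R(s_k)$ is infinite-dimensional. In particular, no finite number of impulses gives approximate controllability.
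\end{thm}

\begin{proof}
We work in $L^2$. Let $\R_0$ and $F_0$ be the resolvent and its transform for the kernels $(0,\varepsilon g\K_*)$, where $g(t)=t^{1/2}e^{-t}$. Put
\[
\R(t)=\R_0(t/2)\R_0(t/2)^* .
\]
This operator is self-adjoint and nonnegative, and $\ker\R(t)=\ker\R_0(t/2)^*$. By Theorem \ref{lower}, it remains to show that $\R$ is the resolvent of a suitable kernel.

Write $T=O_\infty(a)$ if $\|\A^lT\A^l\|\le C_la$ for all $l\ge0$. Such operators have smooth integral kernels, and $\K_*=O_\infty(1)$. Put $S=(z-\A)^{-1}$. On $|\arg(z+\frac12)|\le\frac{3\pi}4$ we have $\|S\|\le C(1+|z|)^{-1}$ and $|\widehat g|\le C(1+|z|)^{-3/2}$. For small $\varepsilon$ it follows that, on this sector,
\[
F_0-S=\varepsilon\widehat g\,S\K_*S+\varepsilon^2\widehat g^{\,2}S\K_*F_0\K_*S
=O_\infty\big(\varepsilon(1+|z|)^{-7/2}\big).
\]
Inversion gives $\R_0(t)-e^{t\A}=O_\infty(\varepsilon|t|^{5/2}e^{-\operatorname{Re}t/2})$ for $|\arg t|\le\pi/8$. Hence $E(t)=\R(t)-e^{t\A}$ is holomorphic and $O_\infty(\varepsilon|t|^{5/2}e^{-\operatorname{Re}t/4})$ there. Taking its Laplace transform along the rays $\arg t=\pm\pi/8$, we find
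\[
W(z):=(z-\A)\widehat E(z)(z-\A)=O_\infty\big(\varepsilon(1+|z|)^{-3/2}\big),\qquad
|\arg(z+\tfrac18)|\le\tfrac{9\pi}{16}.
\]
For small $\varepsilon$, define on this sector
\[
\widehat\N=W(\I+SW)^{-1}=W-W(\I+SW)^{-1}SW .
\]
The second expression shows that $\widehat\N$ obeys the same bound as $W$. The Neumann series shows that it is symmetric, and real for real $z$. Fourier inversion on $\operatorname{Re}z=-\frac18$ gives a continuous kernel $\N(t)=O_\infty(\varepsilon e^{-t/8})$ that vanishes for $t\le0$. These bounds imply (R2) and (Cd1)--(Cd4) in $\X$. Finally $\widehat\R=(\I+SW)S$, so $(z-\A-\widehat\N)\widehat\R=\I$. Thus $\R$ is the resolvent \eqref{R} of $\N$.
\end{proof}

For this equation, backward uniqueness in the sense of \cite[Definition 1.3]{MWZ} fails at every finite set of instants.

\subsection{A local equation}
For the profile $e^{-\mu t}$, the worst case also occurs with a differential operator in the memory term. Let $\mu>0$ and $\varepsilon\ne0$, and consider
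\begin{equation}\label{local}
\frac{\partial x}{\partial t}=\frac{\partial^2x}{\partial\zeta^2}
+\varepsilon\int_{-\infty}^te^{-\mu(t-s)}\Big(\sin\zeta\,\frac{\partial x}{\partial\zeta}(s,\zeta)+4\cos\zeta\;x(s,\zeta)\Big)\dd s+f(t,x_t),
\end{equation}
again with Dirichlet conditions. Conditions (R1)--(R2) hold.

\begin{thm}\label{localthm}
One impulse never makes \eqref{local} approximately controllable. Two full impulses do so for almost every pair of instants, and for every sufficiently close pair.
\end{thm}

\begin{proof}
The positive part follows from Theorem \ref{upper} with $L=1$ and Theorem \ref{semilinear}. For the negative part we show that $\R(t)^*$ has a kernel in $L^2$ for every $t>0$. Let $\mathcal H^s=\{\sum w_ne_n:\sum n^{2s}|w_n|^2<\infty\}$. The transpose of $\sin\zeta\,\partial_\zeta+4\cos\zeta$ is $-V$, where $V=\sin\zeta\,\partial_\zeta-3\cos\zeta$. With $w_0=0$,
\begin{equation}\label{V}
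2(Vw)_n=(n-4)w_{n-1}-(n+4)w_{n+1},\qquad n\ge1 .
\end{equation}
In particular $V$ maps $\mathcal H^{s+1}$ boundedly into $\mathcal H^s$. Give $\mathcal Z=\{w\in\mathcal H^2:Vw\in\mathcal H^2\}$ the graph norm.

\textbf{Step 1: $V:\mathcal Z\to\mathcal H^2$ has index one.} By \eqref{V}, an element of the kernel is determined by $w_1$. So the kernel is spanned by $\sin^3\zeta$. Given $y\in\mathcal H^2$, solve $Vw=y$ recursively with $w_1=0$. With $\omega_n=(n^2-1)(n^2-9)$, the recursion implies
\[
\omega_{n+1}w_{n+1}=\omega_{n-1}w_{n-1}-2n(n^2-4)y_n .
\]
Hence $n^2|w_n|\le Cn^{-1}\sum_{l<n}l^2|y_l|$ for $n\ge4$. Hardy's inequality gives $w\in\mathcal H^2$, so $V$ is onto.

\textbf{Step 2: A compact perturbation.} Put $S=(z-\A)^{-1}$ and $\beta=-\varepsilon/(z+\mu)$. For large $z\in\Lambda$, the Neumann series shows that $F^*=(z-\A-\beta V)^{-1}$ is uniformly bounded from $\mathcal H^3$ to $\mathcal H^5$, and that
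\[
F^*=S+\beta SVS+\beta^2F^*VSVS .
\]
Let $w\in\mathcal Z$. Since $\A S=zS-\I$, we have $y:=VS\A w=zVSw-Vw\in\mathcal H^2$. Therefore
\[
\A F^*\A w=\A S\A w+\beta Vw+\big[\beta z(Sy-VSw)+\beta^2\A F^*VSy\big].
\]
The bracket is bounded in $\mathcal H^3$ by a polynomial in $|z|$ times $\|w\|_{\mathcal Z}$. Integration over $\Gamma$ gives
\[
\A\R(t)^*\A w=-\varepsilon e^{-\mu t}Vw+\A^2e^{t\A}w+C_tw,\qquad C_t\in\mathcal L(\mathcal Z;\mathcal H^3).
\]
The last two terms are compact from $\mathcal Z$ to $\mathcal H^2$. By Step 1, $\A\R(t)^*\A:\mathcal Z\to\mathcal H^2$ is Fredholm of index one, so it annihilates some $w\ne0$. Then $\varphi=\A w$ is a nonzero element of $L^2$ with $\R(t)^*\varphi=0$.
\end{proof}

\section{\textbf{Concluding remarks and future scope}}

For heat equations with memory $g(t)\K$ and an admissible profile, finitely many full impulses can replace the distributed control for every bounded $\K$ if and only if $g$ has finitely many relaxation modes. Each mode then costs exactly one additional impulse in the worst case. When there are infinitely many modes, the example $\K_*$ goes as far as possible: it defeats every finite set of instants, while by Lemma \ref{infinite} no system satisfying (R1)--(R2) defeats an infinite set of instants in $(0,b)$.

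Two questions remain open. Our examples that need more than two impulses are nonlocal in space, and we do not know whether a local memory term can need more than two. We also do not know the worst case among product kernels $g(t)\K$ with a symmetric $\K$.

\end{document}
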